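# The Exact Worst-Case Loss of Fixed-Detector CUSUM for Gaussian Covariance Changes over Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Xie detect a change between two convex sets of Gaussian covariance matrices by running CUSUM on a precomputed quadratic detector. We determine how far this design can be improved in the worst case over the sets. We take zero means and pre-change covariances between $I$ and $\kappa I$. We allow any integrable detector that has positive post-change drift and stays fixed as the false-alarm rate vanishes. Over all sets and dimensions, the best such procedure exceeds the first-order minimax delay by a worst-case factor of exactly $\kappa$. For vanishingly weak changes the factor is exactly $(\kappa+1)^2/4\kappa$ in every dimension $d\ge3$. A quadratic detector from a convex program attains both constants. For fixed $\kappa$, neither constant improves asymptotically if each increment may use a window of $o(d)$ observations, while a window much longer than $d$ removes the loss for weak changes. If the covariance may vary in time, the same constants hold for arbitrary stopping rules.

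## I. Introduction

Many monitoring systems must detect a change in the covariance of a sensor array while knowing the covariance only roughly. When both distributions are known, CUSUM [2] minimizes the detection delay under a false-alarm constraint [3], [4]. When they lie in uncertainty sets, the CUSUM of a least favorable pair is still minimax under joint stochastic boundedness [5], and asymptotically minimax under a weaker condition [6]. Sets of covariance matrices need not satisfy either condition.

Cao and Xie [1] avoid these conditions. Building on [7]–[9], they compute a quadratic detector by convex optimization and bound the delay of its CUSUM by $(1+o(1))\log\gamma/(1-\epsilon^*)$. Here $\gamma$ is the required average run length and $\epsilon^*$ is the risk of the detector. For covariance changes they do not compare this bound with the minimax delay. One might hope to close any gap by using a non-quadratic detector, or by letting each increment use several observations.

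The following example shows an obstacle. Let $d=3$, and suppose that before the change
$$I\preceq\Theta\preceq\kappa I,\qquad \Theta_{11}+\Theta_{22}=2\Theta_{33}.$$
The change breaks the equality by a small amount proportional to $\|\Theta\|$. The natural statistic is $x_1^2+x_2^2-2x_3^2$, and one would like to normalize it by the unknown scale. We show that this is impossible: up to a multiple, it is the *only* even square-integrable statistic with mean zero under all the pre-change laws.

In this paper, we find the exact worst-case cost of such obstacles for detectors chosen independently of $\gamma$. The cost is a factor $\kappa$ in the delay when the dimension and the size of the change are unrestricted. For weak changes and $d\ge3$ it is the Kantorovich constant
$$K=\frac{(\kappa+1)^2}{4\kappa}.$$
A new quadratic detector attains both values. For weak changes and fixed $\kappa$, the loss tends to $K$ for windows of length $m\ll d$, and to $1$ for $m\gg d$.

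The closest general results concern e-variables. Their optimal growth is dual to a divergence between mixtures [10], and long blocks recover the least favorable divergence under compactness [11]. Hao and Grünwald [12] exhibit exponential families in which single-sample e-variables lose at first order. Window-limited CUSUM is studied in [13], and Malinas et al. [14] compute the high-dimensional loss of its plug-in versions for a known pre-change law. We know of no earlier sharp constant for convex covariance sets that covers all detectors.

Several of our tools have classical sources. The constant $K$ is the worst-case inefficiency of a misweighted average [15]. Exponential tilting is used for mismatched CUSUM in [16]. Our three-dimensional argument uses projection onto a nuisance tangent space [17] and is in the spirit of Linnik's work on similar tests [18]. One of our high-dimensional examples is a bounded version of Stein's proportional-covariance example (see [19]).

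## II. Formulation

### A. General setup

The observations $\xi_1,\xi_2,\ldots\in\mathbb R^d$ are independent. Their law is $P_{\Theta_0}=\mathcal N(0,\Theta_0)$ before an unknown time $k$, and $P_{\Theta_1}$ from time $k$ on. Write $p_\Theta$ for the density, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix $\kappa>1$. An *instance* is a pair of disjoint, nonempty, compact convex sets $\mathcal U_0,\mathcal U_1$ of positive definite matrices such that
$$I\preceq\Theta\preceq\kappa I\quad\text{for all }\Theta\in\mathcal U_0.\tag{1}$$
A linear change of variables reduces the condition $\Theta_*/\kappa\preceq\Theta\preceq\Theta_*$ to (1). No such condition is placed on $\mathcal U_1$.

For a stopping time $T$, the average run length and Lorden's worst-case delay are
$$\mathrm{ARL}(T)=\inf_{\Theta_0\in\mathcal U_0}\mathbb E_\infty[T],\qquad 
\mathrm{WDD}(T)=\sup_{\Theta_0\in\mathcal U_0,\ \Theta_1\in\mathcal U_1}\ \sup_{k\ge1}\ \operatorname{ess\,sup}\ \mathbb E_k[(T-k+1)^+\mid\mathcal F_{k-1}].$$
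The benchmark is set by
$$D^*=\min_{\Theta_0\in\mathcal U_0,\ \Theta_1\in\mathcal U_1}KL(P_{\Theta_1}\|P_{\Theta_0}).$$
The next fact is standard (compare [3], [11]), and we include a short proof.

**Lemma 1.** *For every instance, the least $\mathrm{WDD}(T)$ over all stopping times with $\mathrm{ARL}(T)\ge\gamma$ is $(1+o(1))\log\gamma/D^*$ as $\gamma\to\infty$.*

### B. Detectors and their loss

A *detector with window $m$* is a Borel function $\phi:(\mathbb R^d)^m\to\mathbb R$ such that
$$\sup_{\Theta\in\mathcal U_1}\mathbb E_\Theta|\phi|<\infty,\qquad \rho(\phi):=\inf_{\Theta\in\mathcal U_1}\mathbb E_\Theta\phi>0,$$
where the arguments are i.i.d. $P_\Theta$. It may depend on the instance in any way, but not on $\gamma$. With $\phi_i=\phi(\xi_{i-m+1},\ldots,\xi_i)$, its CUSUM is
$$T_b=\inf\Big\{t\ge m:\ \max_{m\le j\le t}\sum_{i=j}^t\phi_i\ge b\Big\}.$$
The procedure of [1] has this form with $m=1$, after a change of sign. Put
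$$c(\phi)=\liminf_{\gamma\to\infty}\frac{\inf\{\mathrm{WDD}(T_b):\mathrm{ARL}(T_b)\ge\gamma\}}{\log\gamma}.$$
All our upper bounds also hold with $\limsup$.

The *loss* on an instance is $\Lambda_m=D^*\inf_\phi c(\phi)$, with the infimum over detectors of window at most $m$. By Lemma 1, $\Lambda_m\ge1$. Its worst cases over $d$-dimensional instances are
$$R(d,m)=\sup\Lambda_m,\qquad R_0(d,m)=\lim_{\delta\downarrow0}\ \sup_{D^*\le\delta}\Lambda_m.$$
The second quantity is what we mean by the loss for *weak changes*.

## III. Main results

### A. A quadratic detector

Let $\ell(x)=-\log(1-x)$. For a symmetric matrix $G\prec I/\kappa$ and $\Theta\in\mathcal U_0$, define
$$\Psi(G;\Theta)=\frac{\operatorname{Tr}[(\kappa I-\Theta)\ell(G)+(\Theta-I)\ell(\kappa G)]}{\kappa-1}.$$
This function is affine in $\Theta$. It is convex in $G$ because $\ell$ is operator convex. Consider the convex-concave problem
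$$\mathcal V=\sup_{\substack{0\preceq G_+\prec I/\kappa\\ G_-\preceq0}}\ \min_{\substack{\Theta_0\in\mathcal U_0\\ \Theta_1\in\mathcal U_1}}\ \tfrac12\Big[\operatorname{Tr}((G_++G_-)\Theta_1)-\Psi(G_+;\Theta_0)-\Psi(G_-;\Theta_0)\Big].\tag{2}$$
A feasible pair $(G_+,G_-)$ gives the function
$$\phi(x)=\tfrac12x^T(G_++G_-)x-\tfrac12\max_{\Theta\in\mathcal U_0}[\Psi(G_+;\Theta)+\Psi(G_-;\Theta)].\tag{3}$$

**Theorem 1 (ARL and delay).** *If the inner minimum in (2) equals $\rho>0$, the CUSUM of (3) satisfies $\mathrm{ARL}(T_b)\ge e^b$ and $\mathrm{WDD}(T_b)\le(1+o(1))b/\rho$. For every instance,*
$$\mathcal V\ge D^*\max\Big\{\frac1\kappa,\ \frac{1-10\sqrt{D^*}}{K}\Big\}.$$
*Hence $R(d,m)\le\kappa$ and $R_0(d,m)\le K$ for all $d,m$.*

### B. Lower bounds for arbitrary detectors

**Theorem 2 (One observation per increment).** *For every $d\ge3$, $R_0(d,1)=K$.*

**Remark 1.** Since $K>\kappa/4$, no way of choosing the detector in [1] stays within an absolute constant of the minimax delay, even in dimension three. The obstruction involves no computational restriction.

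**Theorem 3 (Short windows).** *For $d\ge2$ and $1\le m\le d$,*
$$\frac1\kappa\le\frac1{R(d,m)}\le\frac1\kappa+\frac md,\qquad\qquad \frac1K\le\frac1{R_0(d,m)}\le\frac1K+\frac{12\kappa m}{d}.$$

**Remark 2.** For fixed $\kappa$ and $m/d\to0$, we get $R\to\kappa$ and $R_0\to K$. In the worst case, an arbitrary function of $o(d)$ observations is thus asymptotically no better than a quadratic function of one.

Both theorems rest on the following bound. For priors $\pi_\chi$ on $\mathcal U_\chi$, $\chi=0,1$, let
$$M_\chi^n=\int P_\Theta^{\otimes n}\,d\pi_\chi(\Theta),\qquad D_n=KL(M_1^n\|M_0^n),\qquad D_0=0.$$

**Lemma 2.** *Every detector with window $m$ satisfies $c(\phi)\ge1/(D_n-D_{n-1})$, for all priors and all $n\ge m$.*

The lemma concerns the true run length. It assumes no moment bound on the detector before the change.

### C. Long windows and time-varying covariances

**Theorem 4 (Long windows).** *There is an absolute constant $C$ with the following property. If $0<\eta\le1/20$ and $m\ge C\eta^{-2}(d+\log(\kappa/\eta))$, then $R_0(d,m)\le1/(1-16\eta)$.*

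For fixed $\kappa$, the weak-change loss therefore passes from $K$ to $1$ at window lengths of order $d$.

Finally, let the covariance follow an unknown deterministic sequence, in $\mathcal U_0$ before the change and in $\mathcal U_1$ after it. Take ARL and WDD in the worst case over these sequences. Let $W(\gamma)$ be the minimax delay over *all* stopping times, and put $\Lambda_{\rm var}=D^*\liminf_{\gamma\to\infty}W(\gamma)/\log\gamma$.

**Corollary 1 (Cost of time variation).** *The supremum of $\Lambda_{\rm var}$ over all instances and dimensions is $\kappa$. In each dimension $d\ge3$,*
$$\lim_{\delta\downarrow0}\ \sup_{D^*\le\delta}\Lambda_{\rm var}=K.$$

## IV. Numerical examples

Table I evaluates our formulas at $d=30$, the dimension used in [1]. No simulation is involved. The last two rows use the bound $R(d,m)\ge\kappa d/(d+(\kappa-1)m)$ from the proof of Theorem 3, which is approached by large changes.

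**Table I.** Worst-case ratio of the best fixed-detector delay to the minimax delay.

| | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| Weak changes, $m=1$ (exact) | 1.125 | 3.025 | 25.5025 |
| Large-change lower bound, $m=1$ | 1.93 | 7.69 | 23.25 |
| Large-change lower bound, $m=5$ | 1.71 | 4 | 5.71 |

## V. Conclusions and future work

For zero-mean Gaussian covariance changes, quadratic detectors attain the best worst-case constants available to fixed detectors with short windows. These constants are $\kappa$ in general and $K$ for weak changes. We have not determined $R_0(2,1)$, the limiting loss when $m/d$ tends to a positive constant, or an analogue of Theorem 4 for large changes. For constant covariances, our lower bounds also leave open detectors that vary with $\gamma$.

## Appendix

We use Lorden's theorem [3]: for two known laws with divergence $0<D<\infty$, the optimal delay is $(1+o(1))\log\gamma/D$. We also use Sion's theorem [20]: the supremum and infimum of a continuous concave-convex function on convex sets can be exchanged if one set is compact. Four elementary facts will recur.

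**(F1)** If $m=1$ and $\mathbb E_\Theta e^\phi\le1$ on $\mathcal U_0$, then $\mathrm{ARL}(T_b)\ge e^b$. To see this, let $N_t=\sum_{j\le t}\exp(\sum_{i=j}^t\phi_i)$. Then $N_t-t$ is a supermartingale and $N_{T_b}\ge e^b$, so optional stopping applies.

**(F2)** If the post-change increments have means at least $\rho>0$ and uniformly bounded variances, then $\mathrm{WDD}(T_b)\le(1+o(1))b/\rho$. Fix $\eta>0$ and cut the post-change data into blocks of length $\lceil(1+\eta)b/\rho\rceil+m$. The increments are $m$-dependent. By Chebyshev's inequality, those computed within a block sum to at least $b$ with probability $1-o(1)$. The blocks are independent of one another and of the past.

**(F3)** If $\tau_i$ are the eigenvalues of $\Theta_0^{-1}\Theta_1$, then
$$KL(P_{\Theta_1}\|P_{\Theta_0})=\tfrac12\sum_i(\tau_i-1-\log\tau_i).$$
Write $\|A\|_B=\|B^{-1/2}AB^{-1/2}\|_F$, which decreases as $B$ increases. For either $\chi$, the divergence is $(\frac14+o(1))\|\Theta_1-\Theta_0\|_{\Theta_\chi}^2$, uniformly as either side tends to zero.

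**(F4)** Suppose the joint laws of a latent variable and of $X$ satisfy $dQ_\varepsilon/dQ_0=1+\varepsilon s+o(\varepsilon)$ in $L^2(Q_0)$. Then the divergence between their $X$-marginals is
$$\tfrac12\varepsilon^2\,\mathbb E\big(\mathbb E[s\mid X]\big)^2+o(\varepsilon^2).$$
Indeed, the marginal likelihood ratio is $1+\varepsilon\mathbb E[s\mid X]+o(\varepsilon)$ in $L^2$. The function $(1+x)\log(1+x)-x$ lies in $[0,x^2]$ and is asymptotic to $x^2/2$ at zero. Uniform integrability gives the claim.

### Proof of Lemma 1

The lower bound is Lorden's theorem for a minimizing pair.

For the upper bound, choose $\Theta^1,\ldots,\Theta^N$ such that every $\Theta\in\mathcal U_1$ has $KL(P_\Theta\|P_{\Theta^j})\le\eta$ for some $j$. On a block $X$ of $n$ observations put
$$f(X)=\log\frac{N^{-1}\sum_jp_{\Theta^j}^{\otimes n}(X)}{\max_{\Theta\in\mathcal U_0}p_\Theta^{\otimes n}(X)}.$$
Then $\mathbb E e^f\le1$ on $\mathcal U_0$. Each $n^{-1}\log(p_{\Theta^j}^{\otimes n}/p_\Theta^{\otimes n})$ is affine in the sample second-moment matrix, with uniformly bounded coefficients. Hence $\mathbb Ef\ge n(D^*-2\eta)$ on $\mathcal U_1$ for large $n$. Apply (F1) and (F2) to disjoint blocks, and let $\eta\to0$. ∎

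### Proof of Theorem 1

*Run length and delay.* Fix $\Theta\in\mathcal U_0$ and $G\prec I/\kappa$. Put $P=(\Theta-I)/(\kappa-1)$ and $G'=(\kappa-1)(I-G)^{-1}G$. Then
$$I-G\Theta=(I-G)(I-G'P),\qquad \ell(G')=\ell(\kappa G)-\ell(G).$$
Convexity and $\ell(0)=0$ give $\ell(y^TG'y)\le y^T\ell(G')y$ for $|y|\le1$. Take $y=P^{1/2}v$ and sum over an orthonormal eigenbasis $v$ of $P^{1/2}G'P^{1/2}$. This gives $-\log\det(I-G'P)\le\operatorname{Tr}(P\ell(G'))$, and therefore
$$-\log\det(I-G\Theta)\le\Psi(G;\Theta).$$
Next, for $0\preceq A\prec I$ and $B\succeq0$,
$$\det(I-A+B)=\det(I+B)\det\big(I-A^{1/2}(I+B)^{-1}A^{1/2}\big)\ge\det(I+B)\det(I-A).$$
With $A=\Theta^{1/2}G_+\Theta^{1/2}$ and $B=-\Theta^{1/2}G_-\Theta^{1/2}$, we obtain
$$2\log\mathbb E_\Theta e^{\xi^T(G_++G_-)\xi/2}\le\Psi(G_+;\Theta)+\Psi(G_-;\Theta).$$
So (3) satisfies $\mathbb E_\Theta e^\phi\le1$. Its least post-change mean is $\rho$, and (F1) and (F2) apply.

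*Reduction to scalars.* By Sion's theorem, it suffices to fix a pair $(\Theta_0,\Theta_1)$ and find good $G_\pm$ for it. For $u<1/\kappa$ define
$$\psi(u)=\sup\{\mathbb E\,\ell(uY):\ 0\le Y\le\kappa,\ \mathbb EY=1,\ \mathbb EY^2\le K\}.$$
This function is convex and $\psi(0)=0$.

Diagonalize $\Theta_0^{-1/2}\Theta_1\Theta_0^{-1/2}$, with eigenvalues $\tau_i$. Let $H$ have the same eigenvectors and eigenvalues $h_i<1/\kappa$, to be chosen. Split it spectrally as $H=H_++H_-$ with $H_+\succeq0\succeq H_-$. The matrices $G_\pm=\Theta_0^{-1/2}H_\pm\Theta_0^{-1/2}$ are feasible because $\Theta_0\succeq I$.

Work in an eigenbasis of $G=G_\pm$. Let $g_j$ be its eigenvalues and $s_j\in[1,\kappa]$ the diagonal entries of $\Theta_0$. Then
$$\Psi(G;\Theta_0)=\sum_j\mathbb E\,\ell(g_js_jY_j),$$
where $Y_j\in\{1/s_j,\kappa/s_j\}$ has mean one. Its second moment is $((\kappa+1)s_j-\kappa)/s_j^2\le K$.

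The numbers $g_js_j$ are the diagonal entries of $\pm|G|^{1/2}\Theta_0|G|^{1/2}$, which has the same spectrum as $H_\pm$. The diagonal of a symmetric matrix is majorized by its spectrum, so $\Psi(G_\pm;\Theta_0)\le\operatorname{Tr}\psi(H_\pm)$. The objective in (2) is thus at least
$$\tfrac12\sum_i[h_i\tau_i-\psi(h_i)].\tag{4}$$

*The constant $\kappa$.* Convexity of $\ell$ gives $\psi(h)\le\ell(\kappa h)/\kappa$. With $h_i=(1-1/\tau_i)/\kappa$, (4) is at least $\sum_i(\tau_i-1-\log\tau_i)/2\kappa\ge D^*/\kappa$.

*The constant $K$.* We have
$$\ell(v)\le v+\frac{v^2}{2(1-|v|)}\qquad(|v|<1).\tag{5}$$
Hence $\psi(h)\le h+Kh^2/(2(1-\kappa|h|))$ for $|h|<1/\kappa$. Put $z_i=\tau_i-1$ and $h_i=z_i/(K+\kappa|z_i|)$. Since $\kappa\le4K$, (4) is at least
$$\sum_i\frac{z_i^2}{4(K+\kappa|z_i|)}\ge\frac1{4K}\sum_i\frac{z_i^2}{1+4|z_i|}.$$
Let $\zeta=2\sqrt{D^*}$. We may assume $\zeta<1/5$. If some $|z_i|>\zeta$, that term alone contributes at least $D^*/(K(1+4\zeta))$. Otherwise, (5) and (F3) give $\sum_i z_i^2\ge4(1-\zeta)D^*$. In both cases (4) is at least
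$$\frac{(1-\zeta)D^*}{K(1+4\zeta)}\ge\frac{(1-5\zeta)D^*}{K}.\qquad∎$$

### Proof of Lemma 2

We find one pre-change covariance under which false alarms are frequent. Write $\rho=\rho(\phi)$, and regard $\phi$ as a function of the last $m$ coordinates of $X=(x_1,\ldots,x_n)$. By compactness $D_n<\infty$. Define the joint law
$$Q(d\Theta,dX)=\frac{dM_1^n}{dM_0^n}(X)\,\pi_0(d\Theta)\,P_\Theta^{\otimes n}(dX).$$
Its $X$-marginal is $M_1^n$, so $\mathbb E_Q\phi\ge\rho$. The conditional law $Q_\Theta$ of $X$ is exchangeable and has a positive density $q_\Theta$. Put
$$g=\log\frac{q_\Theta(x_n\mid x_1,\ldots,x_{n-1})}{p_\Theta(x_n)}.$$

The divergence of $Q$ from $\pi_0(d\Theta)P_\Theta^{\otimes n}$ is $D_n$. By data processing, the divergence between their $(\Theta,x_1,\ldots,x_{n-1})$-marginals is at least $D_{n-1}$. The chain rule shows that $g$ is integrable and
$$0\le\mathbb E_Qg\le D_n-D_{n-1}.$$
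Fix $\theta>(D_n-D_{n-1})/\rho$. There is then a $\Theta\in\mathcal U_0$ for which $\phi$ and $g$ are $Q_\Theta$-integrable and $\mathbb E_{Q_\Theta}(\theta\phi-g)>0$.

By exchangeability, the kernel $q_\Theta(\cdot\mid\cdot)$ defines a stationary Markov chain of order $n-1$ whose consecutive $n$-tuples have law $Q_\Theta$. Let $\mathbb Q$ be its law, and let $L_t$ be its likelihood ratio against $P_\Theta^{\otimes t}$. Birkhoff's theorem gives possibly random limits
$$\frac1t\sum_{i=n}^t\phi_i\to\bar\phi,\qquad \frac1t\log L_t\to\bar g\qquad\mathbb Q\text{-a.s.},$$
with $\mathbb E(\theta\bar\phi-\bar g)>0$. Also $\bar g\ge0$ a.s., since $\mathbb Q(L_t\le e^{-\eta t})\le e^{-\eta t}$ for every $\eta>0$.

Hence there are constants $a,h>0$ with $h<\theta a$ and $\mathbb Q(\bar\phi>a,\ \bar g<h)>0$. Changing measure, we find $c>0$ such that, for all large $t$,
$$P_\Theta^{\otimes t}\Big(\sum_{i=n}^t\phi_i\ge at\Big)\ge ce^{-ht}.$$
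Apply this to disjoint blocks of length $t=\lceil b/a\rceil$. For all large $b$,
$$\mathrm{ARL}(T_b)\le te^{ht}/c\le e^{\theta b}.$$
The ARL is nondecreasing in $b$. So for large $\gamma$, the constraint $\mathrm{ARL}(T_b)\ge\gamma$ forces $b\ge\log\gamma/\theta$.

Under an immediate change to $\Theta_1$, the strong law gives $T_b/b\to1/\mathbb E_{\Theta_1}\phi$. Fatou's lemma yields $\liminf_b\mathrm{WDD}(T_b)/b\ge1/\rho$. Thus $c(\phi)\ge1/(\theta\rho)$, and we let $\theta$ decrease to $(D_n-D_{n-1})/\rho$. ∎

### Proof of Theorem 2

Appending an identity block to every covariance preserves $D^*$ and all $D_n$. We may therefore take $d=3$. Let $H=\operatorname{diag}(1,1,-2)$, and let $\mathcal L$ be the space of symmetric $A$ with $\operatorname{Tr}(HA)=0$. For small $\varepsilon>0$ set
$$\mathcal U_0=\{\Theta\in\mathcal L:I\preceq\Theta\preceq\kappa I\},\qquad 
\mathcal U_1=\{\Theta+tH:\Theta\in\mathcal U_0,\ \varepsilon\|\Theta\|\le t\le\varepsilon\kappa\}.$$
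These sets form an instance because the spectral norm is convex. Also $D^*\to0$ as $\varepsilon\to0$.

*Separation.* For $\Theta_0\in\mathcal U_0$ and $\Theta_1=\Theta+tH\in\mathcal U_1$,
$$6t=\operatorname{Tr}H(\Theta_1-\Theta_0)\le\sqrt6\,\|\Theta_1\|\,\|\Theta_1-\Theta_0\|_{\Theta_1},\qquad\|\Theta_1\|\le t(\varepsilon^{-1}+2).$$
By (F3),
$$D^*\ge(\tfrac32-o(1))\varepsilon^2.\tag{6}$$

*Uniqueness of the centered statistic.* Let $\pi$ have a positive density on $\mathcal U_0$ with respect to Lebesgue measure on $\mathcal L$, and put $M=\int P_\Theta\,d\pi$.

**Claim.** *If $f\in L^2(M)$ is even and $\mathbb E_\Theta f=0$ for $\pi$-almost every $\Theta$, then $f$ is a multiple of $x^THx$.*

Identify $A\in\mathcal L$ with the form $q_A(x)=x^TAx$. In coordinates $x,y,z$, the space $\mathcal L$ is spanned by
$$xy,\quad xz,\quad yz,\quad \alpha=2x^2+z^2,\quad \beta=2y^2+z^2.$$
Products of two of these forms span all fifteen quartic monomials:

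- Products among the first three give $x^2y^2$, $x^2z^2$, $y^2z^2$, $x^2yz$, $xy^2z$ and $xyz^2$.
- The products $xy\alpha,\ xy\beta,\ xz\beta,\ xz\alpha,\ yz\alpha,\ yz\beta$ then give, in turn, $x^3y,\ xy^3,\ xz^3,\ x^3z,\ yz^3,\ y^3z$.
- Finally, $\alpha\beta,\ \alpha^2,\ \beta^2$ give $z^4,\ x^4,\ y^4$.

Every form of degree at least four therefore lies in the ideal generated by $\mathcal L$. By induction, products of $j$ forms from $\mathcal L$ span all forms of degree $2j$, for each $j\ge2$.

Fix $\sigma\in(1,\kappa)$. The matrices $\Theta'\succ\sigma I$ have positive $\pi$-measure, so $f\in L^2(P_{\Theta'})$ for one of them. Hence $f\in L^2(P_{\sigma I})$, and $\Theta\mapsto\mathbb E_\Theta f$ can be differentiated under the integral to any order near $\sigma I$. By continuity it vanishes near $\sigma I$ in $\mathcal L$.

The heat equation reads $\partial_Ap_\Theta=\frac12q_A(\nabla)p_\Theta$, where $\partial_A$ is the derivative in the covariance direction $A$. Differentiating repeatedly along $\mathcal L$ gives
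$$\int f\;q(\nabla)p_{\sigma I}\,dx=0$$
for $q=1$, for $q\in\mathcal L$, and for every form $q$ of even degree at least four. The same holds in odd degrees because $f$ is even.

As $q$ ranges over forms of degree $j$, the functions $q(\nabla)p_{\sigma I}/p_{\sigma I}$ fill the $j$th Hermite space. These spaces decompose $L^2(P_{\sigma I})$ orthogonally. So $f=x^TBx-\sigma\operatorname{Tr}B$, with $\operatorname{Tr}(AB)=0$ for all $A\in\mathcal L$. Thus $B$ is a multiple of the traceless matrix $H$, and the claim follows.

*The priors.* Take $\pi_0=\pi$. Let $u$ be bounded with $\int u\,d\pi=0$. Let $\pi_1$ be the law of $\Theta+\varepsilon\|\Theta\|H$ when $\Theta\sim(1+\varepsilon u)\pi$. Fact (F4) applies with score $u(\Theta)+s_0$, where $s_0=\|\Theta\|\,\partial_H\log p_\Theta(X)$. Hence
$$D_1=\tfrac12\varepsilon^2F(u)+o(\varepsilon^2),\qquad F(u)=\big\|\mathbb E[s_0\mid X]+\mathbb E[u(\Theta)\mid X]\big\|_{L^2(M)}^2.$$
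By Lemma 2 and (6), $R_0(3,1)\ge3/F(u)$.

Both conditional expectations lie in the space of even, centered functions in $L^2(M)$. A function $f$ in this space is orthogonal to every $\mathbb E[u(\Theta)\mid X]$ exactly when $\mathbb E_\Theta f=0$ for $\pi$-almost every $\Theta$. By the claim, these functions form the line spanned by $x^THx$. So $\inf_uF(u)$ is the squared norm of the projection of $\mathbb E[s_0\mid X]$ on that line:
$$\inf_uF(u)=\frac{(\mathbb E[s_0X^THX])^2}{\mathbb E(X^THX)^2}=\frac{36\big(\int\|\Theta\|\,d\pi\big)^2}{2\int\operatorname{Tr}(H\Theta H\Theta)\,d\pi}.$$
Let $\pi$ converge weakly to the law with mass $\kappa/(\kappa+1)$ at $I$ and mass $1/(\kappa+1)$ at $\kappa I$. The right side tends to
$$\frac{36\,(2\kappa/(\kappa+1))^2}{12\kappa}=\frac3K.$$
Hence $R_0(3,1)\ge K$, and Theorem 1 gives equality. ∎

### Proof of Theorem 3

The left inequalities follow from Theorem 1.

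*Large changes.* Take
$$\mathcal U_0=\{\Theta:I\preceq\Theta\preceq\kappa I,\ \operatorname{Tr}\Theta\le d+(\kappa-1)m\},\qquad\mathcal U_1=\{tI\},$$
and let $t\to\infty$. Since $\operatorname{Tr}\Theta^{-1}\ge d^2/\operatorname{Tr}\Theta$,
$$D^*\ge\frac{td^2}{2(d+(\kappa-1)m)}-O(\log t).$$
Let $\pi_0$ be the law of $I+(\kappa-1)P$, where $P$ is a uniformly random orthogonal projection of rank $m$. For $n\le m$, the density of $M_0^n$ at a $d\times n$ matrix $X$ is a constant times
$$e^{-\|X\|_F^2/2\kappa}\ \mathbb E_P\exp\Big(-\tfrac12(1-\kappa^{-1})\|(I-P)X\|_F^2\Big).$$

The columns of $X$ lie in the range of some rank-$m$ projection $P_0$. The event $\|P-P_0\|^2\le\eta$ has a probability $c_\eta>0$ that does not depend on $P_0$. The expectation above therefore lies between $c_\eta e^{-\eta\|X\|_F^2/2}$ and $1$.

The entropy of $M_1^n$ is $O(\log t)$ and $\eta$ is arbitrary, so $D_n=tnd/2\kappa+o(t)$ for $n\le m$. Lemma 2 with $n=m$ gives
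$$R(d,m)\ge\frac{\kappa d}{d+(\kappa-1)m},$$
which implies the first bound.

*Weak changes.* Let $p=\lfloor d/2\rfloor$. If $d$ is odd, append one standard coordinate. With $S$ ranging over $p\times p$ matrices such that $I\preceq S\preceq\kappa I$, take
$$\mathcal U_0=\{S\oplus S\},\qquad\mathcal U_1=\{e^\varepsilon S\oplus e^{-\varepsilon}S\}.$$
Consider the pair built from $S_0$ and $S_1$, and let $\lambda_i$ be the eigenvalues of $S_0^{-1}S_1$. Its divergence is
$$\sum_i(\lambda_i\cosh\varepsilon-1-\log\lambda_i)\ge p\log\cosh\varepsilon.$$
So $D^*\ge(p/2-o(1))\varepsilon^2$, and $D^*\to0$ as $\varepsilon\to0$.

For both priors use $S=I+(\kappa-1)P$, with $P$ uniform of rank $r=\lceil p/(\kappa+1)\rceil$. Put $q=p-r$, so that $q\le\kappa r$. Arrange the halves of $n$ observations as a $p\times2n$ matrix
$$X=S^{1/2}Ze^{\varepsilon J/2},\qquad J=\operatorname{diag}(I_n,-I_n),$$
where $Z$ has independent standard normal entries. The score at $\varepsilon=0$ is $s=\frac12\operatorname{Tr}(JZ^TZ)$. By (F4),
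$$D_n=\tfrac12\varepsilon^2F_n+o(\varepsilon^2),\qquad F_n=\mathbb E(\mathbb E[s\mid X])^2.$$

From now on set $\varepsilon=0$. Split $Z$ along the kernel and range of $P$ into independent blocks $Z_1,Z_2$, with $q$ and $r$ rows. Let $A=Z_1^TZ_1$ and $B=Z_2^TZ_2$. The Gram matrix is $G=X^TX=A+\kappa B$, and rotation invariance gives $\mathbb E[s\mid X]=\mathbb E[s\mid G]$. Define
$$a_1=\operatorname{Tr}(JA),\qquad a_2=\operatorname{Tr}(JB),\qquad w=\operatorname{Tr}[(A-qI)J(B-rI)].$$
Then $2s=a_1+a_2$. The three variables are centered and pairwise uncorrelated, with
$$\mathbb Ea_1^2=4nq,\qquad\mathbb Ea_2^2=4nr,\qquad\mathbb Ew^2=4qrn(n+1).$$
For the last formula, condition on $B$. The variance of $w$ is then $2q$ times the sum of the squared Frobenius norms of the two diagonal $n\times n$ blocks of $B-rI$. Each squared norm has mean $rn(n+1)$.

Now consider the vector field
$$Y(Z_1,Z_2)=(\kappa Z_1JB,\ -Z_2JA).$$
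Along it, $A$ has derivative $\kappa(AJB+BJA)$ and $B$ has derivative $-(AJB+BJA)$. So it preserves $G$. Gaussian integration by parts against smooth compactly supported functions of $G$ gives
$$\mathbb E[\langle Z,Y\rangle-\operatorname{div}Y\mid G]=0.$$
Here $\langle Z,Y\rangle=(\kappa-1)(w+ra_1+qa_2)$ and $\operatorname{div}Y=\kappa qa_2-ra_1$. Therefore
$$\mathbb E[\kappa ra_1-qa_2\mid G]=-(\kappa-1)\mathbb E[w\mid G].\tag{7}$$

Put $N=q+\kappa^2r$. We have the identity
$$N(a_1+a_2)=(q+\kappa r)(a_1+\kappa a_2)+(\kappa-1)(\kappa ra_1-qa_2).$$
Since $a_1+\kappa a_2=\operatorname{Tr}(JG)$, equation (7) yields
$$2N\,\mathbb E[s\mid G]=(q+\kappa r)\operatorname{Tr}(JG)-(\kappa-1)^2\,\mathbb E[w\mid G].$$
The two terms are orthogonal, and $\operatorname{Tr}(JG)$ has variance $4nN$. Also $(\kappa-1)^4qr/N^2\le q/r\le\kappa$. Thus
$$np\,f(r/p)\le F_n\le np\,f(r/p)+\kappa n(n+1),\qquad f(x)=\frac{(1+(\kappa-1)x)^2}{1+(\kappa^2-1)x}.$$

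The function $f$ is convex on $[0,1]$, with $f(1/(\kappa+1))=1/K$ and $f(1)=1$. Hence $f(r/p)\le1/K+2/p$. With $F_0=0$, some $n\in\{m,\ldots,2m-1\}$ satisfies
$$F_n-F_{n-1}\le\frac{F_{2m-1}-F_{m-1}}m\le\frac pK+2+\kappa(4m-2)\le\frac pK+4\kappa m.$$
Lemma 2 gives $1/R_0(d,m)\le1/K+4\kappa m/p$. Since $p\ge d/3$, the proof is complete. ∎

### Proof of Theorem 4

Fix $d,m,\kappa,\eta$, and let $\delta=D^*\to0$. All smallness conditions below are uniform over instances. Put $w=2(1-\eta)\sqrt\delta$.

*Construction.* For small $\delta$, every pair satisfies
$$\|\Theta_1-\Theta_0\|_{\Theta_1+\eta I}\ge w.\tag{8}$$
Otherwise $(1-w)(\Theta_1+\eta I)\preceq\Theta_0+\eta I\preceq(1+\eta)\Theta_0$. This gives $\|\Theta_1-\Theta_0\|_{\Theta_0}\le(1+\eta)w/(1-w)$. By (F3), the divergence would be at most $((1-\eta^2)^2+o(1))\delta<\delta$.

For $B\succeq\eta I$, let
$$\omega(\Theta,B)=\lambda_{\min}\big(B^{-1/2}(\Theta+\eta I)B^{-1/2}\big),$$
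which is concave in $\Theta$. By (8), $\|\Theta_1-\Theta_0\|_B\ge w\,\omega(\Theta_1,B)$. Sion's theorem gives a symmetric $H=H(B)$ such that
$$\|B^{1/2}HB^{1/2}\|_F\le w,\qquad \operatorname{Tr}H(\Theta_1-\Theta_0)\ge w^2\omega(\Theta_1,B)\quad\text{for all pairs}.$$
The solution sets are compact and convex and have a closed graph. Choosing the element of least Frobenius norm makes $H(B)$ Borel.

At time $t$, let $\hat\Theta$ be the sample second-moment matrix of the previous $m-1$ observations. Put $B=\hat\Theta+\eta I$, $H=H(B)$ and
$$\phi_t=\tfrac12\xi_t^TH\xi_t-\tfrac12\max_{\Theta\in\mathcal U_0}\operatorname{Tr}(H\Theta)-(1+10\eta)\frac{w^2}4.$$

For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [21]. So for a suitable $C$, under any $P_\Theta$, the event
$$\mathcal E=\{(1-\eta)\Theta\preceq\hat\Theta\preceq(1+\eta)\Theta\}$$
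fails with probability at most $\eta^3/\kappa^2$.

*Delay.* After the change, $\omega(\Theta_1,B)\ge1/(1+\eta)$ on $\mathcal E$, and $\omega\ge0$ always. Hence
$$\mathbb E\phi_t\ge(1-2\eta)\frac{w^2}2-(1+10\eta)\frac{w^2}4\ge(1-16\eta)\delta.$$
Since $\|H\|_F\le w/\eta$ and $\mathcal U_1$ is compact, (F2) applies.

*Run length.* Fix $\Theta\in\mathcal U_0$ and let $A_t=\Theta^{1/2}H\Theta^{1/2}$. Then $\|A_t\|_F\le w/(1-\eta)$ on $\mathcal E$, and $\|A_t\|_F\le\kappa w/\eta$ always. Define
$$g_t=\tfrac14\big[(1+2\eta)\|A_t\|_F^2-(1+10\eta)w^2\big].$$
For small $\delta$, inequality (5) gives
$$\mathbb E\big[e^{(1+\eta)(\phi_t-g_t)}\mid\mathcal F_{t-1}\big]\le1.$$
Moreover $|g_t|=O(w^2)$, and
$$\mathbb Eg_t\le\frac{w^2}4\big[(1+2\eta)((1-\eta)^{-2}+\eta)-1-10\eta\big]\le-\frac{3\eta w^2}4.$$
Let $\lambda=(1+\eta)/\eta$. For small $\delta$, it follows that $\mathbb Ee^{\lambda mg_t}\le\alpha<1$, with $\alpha$ independent of $\Theta$.

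Consider a sum over $L$ consecutive times. The $g_t$ within each residue class modulo $m$ are independent, so Hölder's inequality gives $\mathbb Ee^{\lambda\sum g_t}\le\alpha^{L/m}$. A second application, with exponents $1+\eta$ and $\lambda$, gives
$$\mathbb Ee^{\sum\phi_t}\le\alpha^{L/(\lambda m)}.$$
Markov's inequality and a union bound over intervals yield $\mathbb P_\infty(T_b\le N)\le C'Ne^{-b}$, with $C'$ independent of $N$, $b$ and $\Theta$. Thus $b=\log\gamma+O(1)$ meets the run length constraint, and $\Lambda_m\le1/(1-16\eta)$. ∎

### Proof of Corollary 1

Facts (F1) and (F2) do not require identical distributions. The upper bounds therefore follow from Theorem 1.

For the lower bounds, draw a fresh covariance independently at each time, from $\pi_0$ before the change and from $\pi_1$ after it. The observations then change from i.i.d. $M_0^1$ to i.i.d. $M_1^1$. By Fubini's theorem, a rule that satisfies ARL and WDD bounds for every covariance sequence satisfies them in this model as well. The essential suprema cause no difficulty, because all laws of a finite past are equivalent to Lebesgue measure.

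The two mixtures have covariances in the disjoint sets $\mathcal U_0$ and $\mathcal U_1$, so $D_1>0$. Lorden's theorem gives $\Lambda_{\rm var}\ge D^*/D_1$. The priors in the proof of Theorem 2 make this ratio at least $K-o(1)$ with $D^*\to0$. The large-change priors in the proof of Theorem 3, with $m=1$, make it at least $\kappa d/(d+\kappa-1)-o(1)$. This tends to $\kappa$ as $d\to\infty$. ∎
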